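\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,tabularx}
\usepackage{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}
\crefname{equation}{Eq.}{Eqs.}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bmp}{\bm{p}}
\newcommand{\bmq}{\bm{q}}
\newcommand{\bms}{\bm{s}}
\newcommand{\bmw}{\bm{w}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\bmz}{\bm{z}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\tG}{\tilde{\mathbf{G}}}

\begin{document}
\title{A Short Proof of the Signature Discrepancy Bound in Hard-Label Model Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Signature Discrepancy Bound}
\institute{}
\maketitle

\begin{abstract}
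Cryptanalytic model extraction recovers a ReLU network layer by layer, even from an oracle that returns only class labels. Ito, Miura, and Todo observed that an always-active neuron escapes this procedure and distorts the weights estimated in the next layer. Their main theorem bounds the angle $\theta$ between the true and the estimated weight vectors by $\tan\theta\le B$, for an explicit quantity $B$. Its proof estimates a root of the secular equation of a rank-one update, and this estimate relies on eigenvalue interlacing.

In this paper, we prove the same theorem by substituting two vectors into one linear identity. Neither the secular equation nor interlacing is needed. The argument also gives the matching lower bound $\tan\theta\ge B\cos^2\theta$, so the tightness that Ito et al.\ observed experimentally holds whenever the angle is small.
\end{abstract}

\section{Introduction}
Training a deep neural network is expensive, and providers usually offer query access while keeping the parameters secret. Model extraction asks whether the queries reveal these parameters. A ReLU network is piecewise affine, and the places where it passes from one piece to another give linear equations in the weights of individual neurons.

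Carlini, Jagielski, and Mironov~\cite{CJM20} developed this observation into a differential attack on networks whose logits are visible. Later works reduced its running time~\cite{CCH24} and reached deeper networks~\cite{LSE26}. The \emph{hard-label setting}, in which only the predicted class is visible, was attacked by Chen et al.~\cite{CDG24} and then, with a polynomial-time algorithm, by Carlini et al.\ at Eurocrypt 2025 (EC25)~\cite{CCH25}. Recent works improve the clustering~\cite{CTG26} and sign recovery~\cite{IMT26,TCS26} steps of the latter attack.

Ito, Miura, and Todo~\cite{IMT25} analyzed an obstacle to this approach. A \emph{persistent} neuron, which is active on all queried inputs, is never detected, although its output feeds the next layer. The attacker therefore solves the equations for that layer with one unknown missing. Theorem~1 of~\cite{IMT25}, the only theorem in that paper, bounds the resulting error.

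The original proof, which is the only one we know of, runs as follows. Block elimination shows that the attacker's matrix $\tG$ is a rank-one update of a singular matrix $\bfG$. The resolvent of $\bfG$ then gives a formula for the estimated vector and a rational equation, the \emph{secular equation}~\cite{Golub73,BNS78}, for the smallest eigenvalue $\lambda_1$ of $\tG$. Finally, $\lambda_1$ is bounded by estimating this equation term by term. The last step needs $\lambda_1$ to lie below every positive eigenvalue of $\bfG$. This follows from strict eigenvalue interlacing, which is left implicit in~\cite{IMT25}.

\subsection{Our Contribution}
\subsubsection{A Proof from One Linear Identity.}
We prove the theorem with its original hypotheses and conclusion. The update has the form $\tG=\bfG+\bbeta\bbeta^\top/\alpha$, so
\[
\tG\bmx=\bfG\bmx+\bbeta \qquad\text{on the hyperplane } \bbeta^\top\bmx=\alpha .
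\]
We evaluate this identity at two points. One is the attacker's estimate. The other is an explicit test vector $\bmy$, and the theorem follows from $\lambda_1\|\bmy\|\le\|\tG\bmy\|$. We derive no equation for $\lambda_1$, and we do not need its position among the eigenvalues of $\bfG$. The only outside fact we use is the spectral theorem for real symmetric matrices.

\subsubsection{The Bound Is Tight.}
The test vector also shows exactly how much the bound loses: the ratio of the error to the bound is a Rayleigh quotient of $\lambda_1\tG^{-1}$, and it is at least $\cos^2\theta$. Ito et al.\ use their upper bound to explain why the error is hard to avoid, and they justify this use by experiments. \Cref{cor:tight} justifies it by a proof.

\subsubsection{Relation to Earlier Work.}
The theorem, the matrix $\bfG$, and the plan of bounding $\theta$ through $\lambda_1$ are due to Ito et al. Our first substitution gives the classical eigenvector formula for a rank-one update~\cite{BNS78}, which they also use. The test vector can be read off from known formulas for inverting an update of a singular matrix; see Meyer~\cite{Meyer73} and Riedel~\cite[Theorem~2]{Riedel92}. We verify both directly. Our contribution is to observe that this vector replaces the whole analysis of the secular equation and yields the lower bound as well.

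\section{Preliminaries}
This section fixes the network and the attack model. \Cref{tab:notation} lists the symbols needed in the proof.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab:notation}
\begin{tabularx}{0.95\textwidth}{c@{\quad}X}
\hline
Symbol & Meaning\\ \hline
$\bmw$ & true reduced signature, of unit length\\
$\tG$, $\lambda_1$ & the attacker's matrix and its smallest eigenvalue\\
$\bmp$ & estimated signature, an eigenvector of $\tG$ for $\lambda_1$\\
$\theta\in[0,\pi/2]$ & angle between the lines spanned by $\bmp$ and $\bmw$\\
$\bfG$, $\bfG^\dagger$ & the matrix $\tG-\bbeta\bbeta^\top/\alpha$ and its pseudoinverse\\
$\mu_\eta$, $\bmq_\eta$ & eigenvalues and orthonormal eigenvectors of $\bfG$\\ \hline
\end{tabularx}
\end{table}

\begin{definition}[ReLU Network]
Let $\sigma$ replace each negative entry of a vector by zero. Given $\bfW^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$ and $\bm b^{(\ell)}\in\R^{d_\ell}$ for $1\le\ell\le L$, put $f^{(0)}(\bmx)=\bmx$ and
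\[
f^{(\ell)}(\bmx)=\sigma\bigl(\bfW^{(\ell)}f^{(\ell-1)}(\bmx)+\bm b^{(\ell)}\bigr),
\]
with $\sigma$ omitted for $\ell=L$. The map $f^{(L)}$ is a ReLU network. Neuron $i$ of layer $\ell$ has as its \emph{weight} $\bmw_i^{(\ell)}$ the transposed $i$th row of $\bfW^{(\ell)}$. It is \emph{active} when its \emph{pre-activation} $\bmw_i^{(\ell)\top}f^{(\ell-1)}(\bmx)+b_i^{(\ell)}$ is positive. A nonzero multiple of its weight is a \emph{signature}.
\end{definition}

\subsubsection{Attack Model.}
As in~\cite{CCH25,IMT25}, the attacker knows the architecture, chooses inputs freely, and learns for each input the index of the largest output. Arithmetic is exact.

\section{Signature Recovery in EC25}
We recall the one step of the attack that the theorem concerns, in the formulation of~\cite{IMT25}.

\subsection{Equations from Intersection Spaces}
An \emph{intersection point} of a neuron is a point of the decision boundary at which the pre-activation of this neuron, and of no other, vanishes. Generically, the nearby intersection points fill a piece of an affine space of codimension two, the \emph{intersection space}.

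Let $\bms_1,\dots,\bms_m$ be intersection points of neuron $i$ in layer $\ell$. Let the columns of $\bfN_j$ be an orthonormal basis for the directions of the intersection space at $\bms_j$. Near $\bms_j$, the map $f^{(\ell-1)}$ is affine; call its linear part $\bfF_j$. The pre-activation stays zero along the intersection space, so
\begin{equation}\label{eq:full}
(\bfF_j\bfN_j)^\top\bmw_i^{(\ell)}=\bm 0\qquad(1\le j\le m).
\end{equation}
An attacker who has recovered the earlier layers solves this system for a signature.

\subsection{Effect of a Persistent Neuron}
Suppose that neuron $k$ of layer $\ell-1$ is persistent and has been missed. Split $\bfF_j\bfN_j$ into its $k$th row $\bmz_j^\top$, which the attacker lacks, and the matrix $\bfA_j$ of its other $n=d_{\ell-1}-1$ rows. The target is now the \emph{reduced signature} $\bmw\in\R^n$, obtained by deleting the $k$th entry of $\bmw_i^{(\ell)}$ and scaling to unit length.\footnote{As in~\cite{IMT25}, the remaining entries are taken to be not all zero, since otherwise there is no angle to bound. In the notation of that paper, $\bfA_j=\bfF^{(\ell-1)}_{j,\setminus k}\bfN_j$, $\bmz_j=\bmz^{(\ell-1)}_{k,j}$, and $\bmw=\bmw^{(\ell)}_{i,\setminus k}$.} Moving the $k$th term of \cref{eq:full} to the right gives, for a scalar $c$ independent of $j$,
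\begin{equation}\label{eq:reduced}
\bfA_j^\top\bmw=c\,\bmz_j\qquad(1\le j\le m).
\end{equation}
Define
\[
\tG=\frac1m\sum_j\bfA_j\bfA_j^\top,\qquad
\bbeta=\frac1m\sum_j\bfA_j\bmz_j,\qquad
\alpha=\frac1m\sum_j\bmz_j^\top\bmz_j .
\]
The attacker ignores the right-hand side of \cref{eq:reduced} and minimizes $\bmx^\top\tG\bmx$ over unit vectors. The estimate $\bmp$ is thus an eigenvector of $\tG$ for its smallest eigenvalue $\lambda_1\ge0$. Signatures are defined up to scale, so the error is the angle $\theta$ between the lines spanned by $\bmp$ and $\bmw$.

\section{Bounding the Signature Discrepancy}
We state and prove the theorem in \cref{subsec:upper}, and we show in \cref{subsec:tight} that it is tight.

\subsection{The Upper Bound}\label{subsec:upper}

\begin{theorem}[Ito, Miura, and Todo~\cite{IMT25}]\label{thm:main}
Suppose that $\tG$ has full rank and that none of its eigenvectors is orthogonal to $\bbeta$. Let $\bfG=\tG-\bbeta\bbeta^\top/\alpha$ have eigenvalues $\mu_1\le\dots\le\mu_n$ and orthonormal eigenvectors $\bmq_1,\dots,\bmq_n$. Then $0=\mu_1<\mu_2$, we may take $\bmq_1=\bmw$, and
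\begin{equation}\label{eq:main}
\tan\theta\le B:=
\frac{|\bmw^\top\bbeta|}{\alpha+\bbeta^\top\bfG^\dagger\bbeta}
\sqrt{\sum_{\eta\ge2}\frac{(\bmq_\eta^\top\bbeta)^2}{(\mu_\eta-\lambda_1)^2}},
\end{equation}
where $\bfG^\dagger=\sum_{\eta\ge2}\bmq_\eta\bmq_\eta^\top/\mu_\eta$.
\end{theorem}

The second hypothesis has two immediate consequences. It forces $\bbeta\ne\bm0$, hence $\alpha>0$, so $\bfG$ is defined. Moreover, $\bfG$ and $\tG$ agree on vectors orthogonal to $\bbeta$, so no eigenvector of $\bfG$ is orthogonal to $\bbeta$ either.

\begin{proof}
We identify the kernel of $\bfG$ and then make two substitutions into
\begin{equation}\label{eq:key}
\tG\bmx=\bfG\bmx+\bbeta\qquad\text{whenever }\bbeta^\top\bmx=\alpha .
\end{equation}

\paragraph{(1) The kernel.}
By \cref{eq:reduced}, $\tG\bmw=c\bbeta$ and $\bbeta^\top\bmw=c\alpha$. Hence $\bfG\bmw=\bm0$, and so $\gamma:=\bmw^\top\bbeta\ne0$. On the hyperplane $\bbeta^\perp$, which is complementary to $\bmw$, the matrix $\bfG$ agrees with the positive definite $\tG$. Thus $\bfG$ is positive semidefinite, and $\bmw$ spans its kernel.

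\paragraph{(2) The estimated signature.}
Scale $\bmp$ so that $\bbeta^\top\bmp=\alpha$. Then \cref{eq:key} reads $\lambda_1\bmp=\bfG\bmp+\bbeta$, that is,
\[
(\lambda_1-\mu_\eta)\,\bmq_\eta^\top\bmp=\bmq_\eta^\top\bbeta\ne0\qquad(1\le\eta\le n).
\]
So the square root in \cref{eq:main}, which we call $R$, is defined and equals the length of the part of $\bmp$ orthogonal to $\bmw$. The case $\eta=1$ gives $\bmw^\top\bmp=\gamma/\lambda_1$. Hence $\tan\theta=\lambda_1R/|\gamma|$.

\paragraph{(3) The test vector.}
Put $\kappa=\alpha+\bbeta^\top\bfG^\dagger\bbeta>0$ and $\bmy=(\kappa/\gamma)\,\bmw-\bfG^\dagger\bbeta$. Then $\bbeta^\top\bmy=\alpha$, and \cref{eq:key} gives $\tG\bmy=\bbeta-\bfG\bfG^\dagger\bbeta=\gamma\bmw$. Therefore
\[
|\gamma|=\|\tG\bmy\|\ge\lambda_1\|\bmy\|\ge\lambda_1|\bmw^\top\bmy|=\lambda_1\kappa/|\gamma| .
\]
Multiplying by $R/\kappa$ gives $B\ge\tan\theta$. \qed
\end{proof}

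\subsection{A Matching Lower Bound}\label{subsec:tight}
The proof of \cref{thm:main} is complete. We now use the same test vector to compute the gap between the two sides of \cref{eq:main}.

\begin{corollary}[Tightness]\label{cor:tight}
Under the hypotheses of \cref{thm:main},
\[
\tan\theta=\lambda_1\bigl(\bmw^\top\tG^{-1}\bmw\bigr)\,B\ge B\cos^2\theta .
\]
Consequently, $\tan\theta\le B\le\tan\theta+\tan^3\theta$.
\end{corollary}

\begin{proof}
Step (3) gives $\bmw^\top\tG^{-1}\bmw=\bmw^\top\bmy/\gamma=\kappa/\gamma^2$. Together with $\tan\theta=\lambda_1R/|\gamma|$ and $B=|\gamma|R/\kappa$, this is the stated equality. Now expand $\bmw^\top\tG^{-1}\bmw$ in an orthonormal eigenbasis of $\tG$ containing $\bmp/\|\bmp\|$. All terms are nonnegative, and the term of this vector is $\cos^2\theta/\lambda_1$. The last assertion follows from \cref{eq:main} and $1/\cos^2\theta=1+\tan^2\theta$. \qed
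\end{proof}

\subsection{Discussion}
\subsubsection{Agreement with Experiments.}
Ito et al.\ report that their bound nearly coincides with the measured error on models trained on MNIST and Fashion-MNIST. By \cref{cor:tight}, such agreement at small angles requires no property of the training or the data. For example, if $1-\cos\theta\le10^{-3}$, then $B$ exceeds $\tan\theta$ by less than $0.21\%$.

\subsubsection{Sharpness.}
For general data satisfying \cref{eq:reduced}, neither end of the range $\cos^2\theta\le(\tan\theta)/B\le1$ can be improved. Given $0<\theta<\pi/2$ and $t>1$, take $m=1$, $\bfA_1=\mathrm{diag}(1,\sqrt t)$, $\bmw=(\cos\theta,\sin\theta)^\top$, and $\bmz_1=\bfA_1^\top\bmw$. Then $\tG=\mathrm{diag}(1,t)$ and $\bbeta=(\cos\theta,t\sin\theta)^\top$, so the hypotheses hold and the error is $\theta$. By \cref{cor:tight}, the ratio equals $\cos^2\theta+t^{-1}\sin^2\theta$. It tends to $1$ as $t\to1$ and to $\cos^2\theta$ as $t\to\infty$.

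\subsubsection{Several Persistent Neurons.}
The network enters the proofs only through \cref{eq:reduced}. Suppose that a set $\mathcal P$ of neurons in layer $\ell-1$ is missed, and delete all these indices when forming $\bfA_j$ and $\bmw$. Let $\bmz_j^\top$ be the sum of the deleted rows of $\bfF_j\bfN_j$, each multiplied by the corresponding entry of $\bmw_i^{(\ell)}$. Then \cref{eq:reduced} holds again, so \cref{thm:main,cor:tight} apply with $n=d_{\ell-1}-|\mathcal P|$.

\section{Conclusion}
We gave a short proof of the bound of Ito, Miura, and Todo on the error caused by a persistent neuron. One test vector takes the place of the secular equation and of interlacing, and it shows that the bound is accurate up to an additive $\tan^3\theta$.

These results concern a fixed collection of intersection spaces in exact arithmetic. They do not address how often persistent neurons arise in trained networks or how $B$ scales with the width, two questions that Ito et al.\ study experimentally.

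\begin{thebibliography}{99}

\bibitem{BNS78}
Bunch, J.R., Nielsen, C.P., Sorensen, D.C.: Rank-one modification of the symmetric eigenproblem. Numer. Math. \textbf{31}, 31--48 (1978)

\bibitem{CCH24}
Canales-Mart\'inez, I.A., Ch\'avez-Saab, J., Hambitzer, A., Rodr\'iguez-Henr\'iquez, F., Satpute, N., Shamir, A.: Polynomial time cryptanalytic extraction of neural network models. In: EUROCRYPT 2024

\bibitem{CCH25}
Carlini, N., Ch\'avez-Saab, J., Hambitzer, A., Rodr\'iguez-Henr\'iquez, F., Shamir, A.: Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. In: EUROCRYPT 2025. Cryptology ePrint Archive, Paper 2024/1580

\bibitem{CJM20}
Carlini, N., Jagielski, M., Mironov, I.: Cryptanalytic extraction of neural network models. In: CRYPTO 2020

\bibitem{CDG24}
Chen, Y., Dong, X., Guo, J., Shen, Y., Wang, A., Wang, X.: Hard-label cryptanalytic extraction of neural network models. In: ASIACRYPT 2024. Cryptology ePrint Archive, Paper 2024/1403

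\bibitem{CTG26}
Chen, Z., Tang, S., Gao, Z., Su, Y., Qin, L., Dong, X.: Algebraic cryptanalytic extraction on hard-label neural networks. arXiv:2608.05736 (2026)

\bibitem{Golub73}
Golub, G.H.: Some modified matrix eigenvalue problems. SIAM Rev. \textbf{15}, 318--334 (1973)

\bibitem{IMT25}
Ito, A., Miura, T., Todo, Y.: Is the hard-label cryptanalytic model extraction really polynomial? arXiv:2510.06692; Cryptology ePrint Archive, Paper 2025/1868

\bibitem{IMT26}
Ito, A., Miura, T., Todo, Y.: End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941 (2026)

\bibitem{LSE26}
Liu, H., Siproudhis, A., Experton, S., Lorenz, P., Boura, C., Peyrin, T.: Navigating the deep: End-to-end extraction on deep neural networks. In: EUROCRYPT 2026. arXiv:2506.17047

\bibitem{Meyer73}
Meyer, C.D.: Generalized inversion of modified matrices. SIAM J. Appl. Math. \textbf{24}, 315--323 (1973)

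\bibitem{Riedel92}
Riedel, K.S.: A Sherman--Morrison--Woodbury identity for rank augmenting matrices with application to centering. SIAM J. Matrix Anal. Appl. \textbf{13}, 659--662 (1992). arXiv:1803.10405

\bibitem{TCS26}
Tang, S., Chen, Z., Su, Y., Gao, Z., Qin, L., Dong, X.: Normal alignment: Improved cryptanalytic sign recovery on hard-label networks. arXiv:2609.18751 (2026)

\end{thebibliography}
\end{document}
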